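# Security strategies of multi-agent systems with two leaders: a logarithmic law and a threshold at twice the budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two leaders compete for $n$ followers who run the linear consensus protocol on a connected, undirected, unweighted graph. The first leader connects to $k$ followers by unit-weight links. The second sees this choice and connects to $r$ followers. We ask what share of the followers' average limit state the first leader can secure on every graph. For $r<2k$, we construct in polynomial time a strategy that secures $c(1-r/2k)^2/\log(2n/k)$, where $c>0$ is an absolute constant. When $r/k$ stays in a compact subinterval of $(1,2)$, the worst-case share has exactly the order $1/\log(2n/k)$. For $r\ge 2k$ it falls to $O(\sqrt{k/n})$. For equal budgets, which is the zero-sum game of Ma, Zheng, Wu and Wang, it is $(\log n)^{-1+o(1)}$ whenever $\log n\le k\le n^{1-\gamma}$ with $\gamma>0$ fixed. Thus pure equilibria can fail to exist by an unbounded factor in share, but the loss from moving first is at most logarithmic.

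**Keywords:** multi-agent systems; zero-sum game; security strategy; containment control; effective resistance

## 1 Introduction

In a multi-agent system with two static leaders, each follower settles at a convex combination of the leaders' states [1]. If the leaders are rivals and choose their own links, the interaction topology is the outcome of a game. Links can be observed, and a rival can place its own links so as to screen them from the rest of the network. A leader therefore needs to know how much influence it can keep against every reply.

### 1.1 Related works

Ma, Zheng, Wu and Wang [2] formulated this conflict as a zero-sum game in which each leader selects $k$ followers. They called the graph generated by a pure Nash equilibrium an optimal topology. For $k=1$ they characterized the optimal topologies, and exhibited them for circulant graphs and for graphs with a center node. For general $k$ they showed that both leaders have the same security strategies and that the secured share is at most $1/2$. They did not determine how small it can be. Later equilibrium analyses treat competing groups [3] and adjustable link strengths [4].

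A second line of work fixes one leader and optimizes the other [5–7], chiefly through submodularity and convex relaxation. The electrical interpretation of the limit states appears in [8]. Yi, Castiglia and Patterson [6] expressed the outcome for one link on each side through effective resistance and information centrality.

Guarantees against every reply have been studied in neighboring fields. In the shortest-path Voronoi game on graphs, the second player can win almost every vertex [9]. In committee selection, Jiang, Munagala and Wang [10] proved that some $k$ candidates lose at most a fraction $32r/k$ of the voters to any $r$ challengers. Bounds of this kind add up the gains of the individual challengers and are vacuous when the rival has the larger budget.

### 1.2 Our results

Let $\sigma(n,k,r)$ be the share that $k$ links can secure against $r$ links on every connected, undirected, unweighted graph with $n$ followers. For each fixed $\gamma>0$ we prove the following.

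| Budgets | Worst-case share $\sigma(n,k,r)$ |
|---|---|
| $r=k$, with $\log n\le k\le n^{1-\gamma}$ | between $\Omega(1/\log n)$ and $O((\log\log n)^2/\log n)$ |
| $(1+\gamma)k\le r\le(2-\gamma)k$ | $\Theta(1/\log(2n/k))$ |
| $r\ge 2k$ | between $k/2n$ and $6\sqrt{k/n}$ |

The main result is the lower bound, Theorem 1. It holds for all $n$, $k$ and $r<2k$, and the strategy is computed by a deterministic polynomial-time algorithm. The proof has two steps. We first find a link that no single rival link can screen beyond a logarithmic factor. We then select $k$ such links so that each rival link substantially affects at most one of them. To screen them all, the rival needs two links for each.

Theorem 2 constructs graphs on which the logarithm cannot be avoided. Theorem 3 shows that the ratio two is sharp. We have not optimized the constants, and for equal budgets a factor $(\log\log n)^2$ remains between our bounds.

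Section 2 collects preliminaries and states the problem. Section 3 contains the results and proofs. Section 4 gives two examples, and Section 5 concludes.

**Notation.** Logarithms have base 2. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. We identify vectors with functions on vertices.

## 2 Preliminary

### 2.1 Graph theory

Consider a simple random walk $(X_j)$ on a finite connected undirected graph, stopped on a nonempty absorbing set $W$. Let $\tau_A$ be the first time $j\ge0$ at which the walk is in $A$, with $\tau_A=\infty$ if there is no such time. Write $\mathbb P_y$ for the law of the walk started at $y$, and $\mathbb P_\mu=\sum_y\mu(y)\mathbb P_y$.

The *Green matrix* $\Gamma$ is the inverse of the Laplacian with the rows and columns of $W$ deleted, extended by zero on $W$. A function is *superharmonic* at a vertex if its value there is at least its average over the neighbors, and *harmonic* if equality holds. All edges have unit resistance. The following facts are standard [11].

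**Lemma 1.**

(a) Off $W$, the matrix $\Gamma$ is symmetric, positive definite and entrywise nonnegative. For $x\notin W$, $\Gamma(x,x)$ is the effective resistance between $x$ and $W$, and $\mathbb P_y(\tau_x<\infty)=\Gamma(y,x)/\Gamma(x,x)$.

(b) If a further set $A$ is made absorbing, the Green matrix becomes
$$\Gamma(y,x)-\sum_{z\in A}\mathbb P_y(\tau_A<\infty,\ X_{\tau_A}=z)\,\Gamma(z,x).$$

(c) The $\mathbb P_\mu$-mass absorbed along an edge $(v,w)$ with $v\notin W$ and $w\in W$ is $(\Gamma\mu)(v)$.

(d) If $H\ge0$ is superharmonic off $W$, then $\mathbb E_y[H(X_{\tau_A});\ \tau_A<\infty]\le H(y)$ for every set $A$.

### 2.2 Two-person zero-sum games

In a finite game with payoff $a(S,T)$ to the maximizing player, that player's *security level* is $\max_S\min_T a(S,T)$. A maximizing $S$ is a *security strategy*. The security level is what the player obtains by announcing a pure strategy before the opponent moves. A pure Nash equilibrium exists exactly when it equals $\min_T\max_S a(S,T)$ [12].

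### 2.3 Problem statement

The followers form a graph $G_F=(V,E)$ with $|V|=n$ and Laplacian $L$.

**Assumption 1.** $G_F$ is connected, undirected and unweighted.

The leaders $l_0$ and $l_1$ have fixed states $y_0<y_1$. They connect to nonempty sets $S,T\subseteq V$, which may overlap. The followers obey
$$\dot x_v=\sum_{w\sim v}(x_w-x_v)+\mathbf 1_S(v)(y_0-x_v)+\mathbf 1_T(v)(y_1-x_v).$$
By [1,2], $x_v(t)\to\alpha_vy_0+(1-\alpha_v)y_1$, where
$$\alpha=(L+\operatorname{diag}\{\mathbf 1_S+\mathbf 1_T\})^{-1}\mathbf 1_S. \tag{1}$$

**Players.** The players are $l_0$ and $l_1$.

**Strategies.** The leaders choose $S$ and $T$ with $|S|=k$ and $|T|=r$, where $1\le k,r\le n$.

**Payoff.** The *share* of $l_0$ is $a(S,T)=\frac1n\mathbf 1^{\mathsf T}\alpha$. The average limit distance from the followers to $l_0$ is $(1-a(S,T))(y_1-y_0)$. Hence $l_0$ maximizes the share and $l_1$ minimizes it.

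**Definition 1.** Put
$$\sigma_{k,r}(G_F)=\max_{|S|=k}\ \min_{|T|=r}a(S,T),\qquad \sigma(n,k,r)=\min_{G_F}\sigma_{k,r}(G_F),$$
where the last minimum is over all graphs with $n$ vertices satisfying Assumption 1.

**Remark 1.** For $r=k$ this is the game of [2], whose outcome is $1-a(S,T)$. Its lower and upper values are $\sigma_{k,k}(G_F)$ and $1-\sigma_{k,k}(G_F)$. An optimal topology exists if and only if $\sigma_{k,k}(G_F)=1/2$.

## 3 Main results

We first express the game through random walks. We then treat a single link, pass to general $k$, and finally construct graphs that give the upper bounds.

### 3.1 Problem reformulation

Attach two new leaves to each follower. We call them its *ports*, and each is the *twin* of the other. Represent $S$ and $T$ by disjoint sets of ports $\hat S$ and $\hat T$, with one port for each link. It does not matter which twin is used.

The system (1) is the Dirichlet problem with value 1 on $\hat S$ and value 0 on $\hat T$. Let $\mu=\mathbf 1_V/n$ and $\mathbb P=\mathbb P_\mu$. Then
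$$\alpha_v=\mathbb P_v(\tau_{\hat S}<\tau_{\hat T}),\qquad a(S,T)=\mathbb P(\tau_{\hat S}<\tau_{\hat T}). \tag{2}$$

**Property 1.**

(a) For all $S$ and $T$, $a(S,T)\ge |S|/2n$.

(b) For $r\le r'\le n$, $\ \sigma_{k,r'}(G_F)\le\sigma_{k,r}(G_F)\le\sigma_{k,r'}(G_F)+1-r/r'$.

(c) Let $t\in T$, and suppose that every path from $t$ to $S$ meets $A\subseteq V\setminus\{t\}$. Then $\alpha_t$ is at most the effective conductance between $t$ and $A$.

*Proof.* (a) Enlarging the diagonal of the matrix in (1) decreases its inverse entrywise. Hence $\mathbf 1^{\mathsf T}\alpha\ge\mathbf 1^{\mathsf T}(L+2I)^{-1}\mathbf 1_S=|S|/2$.

(b) By (2), enlarging $T$ cannot increase the share. Conversely, take a reply of size $r'$ and delete the $r'-r$ of its ports that are least likely to be the first visited port of $\hat S\cup\hat T$. Their total probability is at most $1-r/r'$.

(c) If the conductance is $q$, the walk from $t$ reaches $A$ before the port of $\hat T$ at $t$ with probability $q/(1+q)$. ∎

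We shall also use auxiliary absorption.

**Definition 2.** Let $Z\subseteq V$ be nonempty and let $U$ be a set of ports. The *network* $(Z,U)$ consists of $G_F$, all the ports, and a new vertex $\partial$ adjacent to each follower in $Z$. Its absorbing set is $U\cup\{\partial\}$. Ports in $U$ are *closed* and the others are *open*.

In such a network put $g=\Gamma\mu$ and $\kappa(x)=\mathbb P(\tau_x<\infty)$. On $V\times V$ the Green matrix is $(L+\operatorname{diag}\{\mathbf 1_Z+u\})^{-1}$, where $u(v)$ counts the closed ports of $v$. An open port $x$ of a follower $v$ satisfies
$$\Gamma(x,x)=1+\Gamma(v,v),\qquad \kappa(x)=\frac{g(x)}{\Gamma(x,x)}=\frac{g(v)}{1+\Gamma(v,v)}. \tag{3}$$
Adding $\partial$ enlarges the diagonal in (1). Therefore
$$a(S,T)\ge\mathbb P(\tau_{\hat S}<\tau_{\hat T})\quad\text{in every network }(Z,\emptyset). \tag{4}$$

### 3.2 Special case: one link

In this subsection we fix a network $(Z,U)$. The next lemma relies on the symmetry of $\Gamma$. Its case $\theta=1/2$ is a version with absorption of the one-link comparison in [6], and is related to the hitting-time order of Coppersmith, Tetali and Winkler [13]. We also need small values of $\theta$.

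**Lemma 2.** Let $0<\theta\le1/2$, and let $s\ne t$ be open ports with $\kappa(s)\Gamma(s,s)^\theta\ge\kappa(t)\Gamma(t,t)^\theta$. Then
$$\mathbb P(\tau_s<\tau_t)\ge\theta\kappa(s).$$

*Proof.* Let $\nu_s=\mathbb P(\tau_s<\tau_t)$ and $\nu_t=\mathbb P(\tau_t<\tau_s)$. Lemma 1(b) gives
$$g(x)=\nu_s\Gamma(s,x)+\nu_t\Gamma(t,x),\qquad x\in\{s,t\}.$$
Put $p=\Gamma(t,t)/\Gamma(s,s)$ and $q=\Gamma(s,t)/\Gamma(s,s)$. By Lemma 1(a), $0\le q\le1$ and $q^2<p$. The hypothesis says that $g(t)\le g(s)p^{1-\theta}$. Solving the two equations, we get
$$\nu_s=\frac{pg(s)-qg(t)}{\Gamma(s,s)(p-q^2)}\ge\kappa(s)\,\frac{p-qp^{1-\theta}}{p-q^2}.$$
Since $q\le1$ and $2\theta\le1$, the weighted arithmetic–geometric mean inequality gives
$$qp^{1-\theta}\le(q^2)^\theta p^{1-\theta}\le\theta q^2+(1-\theta)p.$$
Hence the last fraction is at least $\theta$. ∎

Lemma 2 provides a port that keeps some mass against any one rival link. Which walks survive depends on that link. The next lemma bounds the damage done by further rival links through a single function $H$ that does not depend on it.

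**Lemma 3.** Let $\lambda\ge2$ be an integer. Suppose that there is an open port and that $\Gamma(x,x)\le2^\lambda$ for all open ports $x$. Let $Q$ be the maximum of $\kappa$ over the open ports. Then there are an open port $s$ and a function $H$ with values in $[0,1]$ that have the following properties.

(i) $H$ vanishes on the absorbing set and is superharmonic elsewhere, and $\mu^{\mathsf T}H\le35Q$. It equals 1 at $s$, and also at the twin of $s$ if that twin is open.

(ii) Let $T_0$ be empty or consist of one open port other than $s$. There is a set of open ports $B\supseteq T_0$ such that the event $\mathcal E=\{\tau_s<\tau_B\}$ satisfies
$$\mathbb P(\mathcal E)\ge\frac{Q}{2\lambda},\qquad \mathbb P(\mathcal E\cap\{\tau_x<\tau_s\})\le H(x)\,\mathbb P(\mathcal E)$$
for every open port $x\ne s$.

*Proof.* For a set $B$ of open ports put $h_B(x)=\mathbb P_x(\tau_s<\tau_B)$ and $\bar h_B=\mu^{\mathsf T}h_B$, where $s$ is chosen next. Write $h=h_\emptyset$ and $\varepsilon=Q/2\lambda$.

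*Step 1: the port.* Let $s$ maximize $\kappa(x)\Gamma(x,x)^{1/\lambda}$ over the open ports. Since $1\le\Gamma(x,x)^{1/\lambda}\le2$, we have $\kappa(s)\ge Q/2$. Lemma 2 gives
$$\bar h_{\{t\}}\ge\varepsilon\quad\text{for every open port }t\ne s. \tag{5}$$

*Step 2: the ports that screen $s$.* Let $D$ be the set of open ports $t\neq s$ with $\bar h_{\{t\}}<\kappa(s)/2$. For $t\in D$,
$$Q/4\le\mathbb P(\tau_t<\tau_s<\infty)\le\kappa(t)h(t)\le Qh(t). \tag{6}$$
Thus $h\ge1/4$ on $D$, and the strong Markov property gives
$$\mathbb P_x(\tau_D<\infty)\le4h(x). \tag{7}$$

Let $\kappa'$ and $\Gamma'$ refer to the network $(Z,U\cup\{s\})$. By (6), $\kappa'\ge Q/4$ on $D$. List $D$ as $t_1,t_2,\dots$ in nonincreasing order of $\kappa'(t)\Gamma'(t,t)^{1/2}$. For $i<j$, Lemma 2 in that network with $\theta=1/2$ shows that the walk reaches $t_i$ before $\{t_j,s\}$ with probability at least $Q/8$. Consequently
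$$h_{\{t_j\}}(t_i)\le 8\bar h_{\{t_j\}}/Q\qquad(i<j). \tag{8}$$

Put $D_j=\{t_1,\dots,t_j\}$ and $D_0=\emptyset$. A walk that reaches $s$ before $t_j$ either avoids $D_j$ on the way or first visits $D_{j-1}$. By (7) and (8),
$$h_{\{t_j\}}\le h_{D_j}+\frac{32\,\bar h_{\{t_j\}}}{Q}\,h. \tag{9}$$

*Step 3: the function.* The sequence $\bar h_{D_j}$ is nonincreasing and starts at $\kappa(s)\ge\varepsilon$. Let $j_0$ be the last index with $\bar h_{D_{j_0}}\ge\varepsilon$. Let $h'(x)$ be the probability of visiting the twin of $s$ from $x$ if that twin is open, and let $h'=0$ otherwise. Define
$$H=\min\Big\{1,\ 32h+h'+\frac{Q}{\bar h_{D_{j_0}}}h_{D_{j_0}}+\frac Q\varepsilon h_{D_{j_0+1}}\Big\},$$
omitting the last term if $j_0=|D|$.

The sum inside the minimum is at least 1 on $D$, at $s$, and at an open twin of $s$. It is harmonic at all other nonabsorbing vertices. Hence $H$ is superharmonic. The four terms have $\mu$-averages at most $32Q$, $Q$, $Q$ and $Q$. This proves (i).

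*Step 4: the set $B$.* The strong Markov property gives
$$\mathbb P(\tau_x<\tau_s<\tau_B)\le\min\{\bar h_B,\ Qh_B(x)\}.$$
It therefore suffices to choose $B$ so that $\bar h_B\ge\varepsilon$ and $Qh_B/\bar h_B$ is at most the sum defining $H$. There are three cases.

- If $T_0\cap D=\emptyset$, take $B=T_0$. Then $\bar h_B\ge Q/4\ge\varepsilon$ and $Qh_B/\bar h_B\le4h$.
- If $T_0=\{t_j\}$ with $j\le j_0$, take $B=D_{j_0}$. Then $\bar h_B\ge\varepsilon$, and $Qh_B/\bar h_B$ is the third term of the sum.
- If $T_0=\{t_j\}$ with $j>j_0$, take $B=T_0$. Then $\bar h_B\ge\varepsilon$ by (5), and (9) gives $Qh_B/\bar h_B\le(Q/\varepsilon)h_{D_{j_0+1}}+32h$. ∎

### 3.3 General case: $k$ links

Let $R$ be the largest effective resistance between two vertices of $G_F$, and put
$$\Delta=4+\min\{R,\ 2n/k\}.$$
Note that $4\le\Delta\le6n/k$.

We first choose $Z$ so that no port is visited too often. This is a form of approximate stability in the sense of [10]. To obtain a deterministic algorithm, we give a direct proof by local search on an energy of the kind used for weighted Fekete points [14].

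**Lemma 4.** Let $K$ be an integer with $k\le K\le n$. In polynomial time one can find a nonempty $Z\subseteq V$ with $|Z|\le2K$ such that every port $x$ of the network $(Z,\emptyset)$ satisfies
$$\Gamma(x,x)\le\Delta,\qquad\kappa(x)\le6/K.$$

*Proof.* Let $b=\lceil n/k\rceil$, and let $Z_0$ be a maximal set of followers at pairwise distances greater than $2b$. The balls of radius $b$ around them are disjoint, and each has at least $n/k$ vertices. So $|Z_0|\le k$. Every follower is within distance $2b$ of $Z_0$. By Lemma 1(a), $\Gamma(x,x)\le2+\min\{R,2b\}\le\Delta$ whenever $Z\supseteq Z_0$.

Let $\Gamma_0$ and $g_0$ refer to $(Z_0,\emptyset)$. Mark one port of each follower outside $Z_0$. For a set $Y$ of marked ports, define
$$\Phi(Y)=K\sum_{y\in Y}g_0(y)-\frac12\sum_{y,y'\in Y}\Gamma_0(y,y')-\frac12\sum_{y\in Y}\Gamma_0(y,y),\qquad f=\Gamma_0(K\mu-\mathbf 1_Y).$$
Deleting $y\in Y$, inserting a marked port $x\notin Y$, and exchanging $y$ for $x$ change $\Phi$ by, respectively,
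$$-f(y),\qquad f(x)-\Gamma_0(x,x),\qquad f(x)-\Gamma_0(x,x)-f(y)+\Gamma_0(y,x).$$

Start from $Y=\emptyset$. Perform any deletion that increases $\Phi$, and any insertion or exchange that increases it by more than 1. Since $\Phi\le Kn\Delta$ and there are no more deletions than insertions, the process stops after polynomially many steps.

At the end $f\ge0$ on $Y$. Also $f(\partial)=0$, and $f$ is superharmonic elsewhere, so $f\ge0$ everywhere. Summing the Laplacian of $f$ over the nonabsorbing vertices gives
$$K-|Y|=\sum_{z\in Z_0}f(z)\ge0.$$
Let $Z$ consist of $Z_0$ and the followers with a port in $Y$. Then $|Z|\le2K$.

Fix a marked port $x\notin Y$. Give the exchange of $y$ for $x$ the weight $\mathbb P_x(\tau_Y<\infty,X_{\tau_Y}=y)$, computed in $(Z_0,\emptyset)$. Give the insertion of $x$ the remaining weight. By Lemma 1(b), the average change of $\Phi$ is
$$Kg(x)-\Gamma(x,x)=\Gamma(x,x)\big(K\kappa(x)-1\big),$$
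where these quantities refer to $(Z_0,Y)$. This average is at most 1, and $\Gamma(x,x)\ge1$. Hence $\kappa(x)\le2/K$. The networks $(Z_0,Y)$ and $(Z,\emptyset)$ have the same Green matrix on $V$. By (3), the bound $2/K$ holds in $(Z,\emptyset)$ for both ports of every follower outside $Z$.

It remains to treat the ports of $Z$. A follower $w\notin Z$ adjacent to $Z$ has $\Gamma(w,w)\le2$, so $g(w)\le6/K$ by (3). Let $z$ maximize $g$ on $Z$. If $g(z)>6/K$, no neighbor of $z$ has a larger value, and
$$g(z)\le(Lg)(z)+g(z)=1/n\le1/K,$$
a contradiction. Thus $g\le6/K$ on $Z$, and (3) completes the proof. ∎

**Theorem 1.** Let $G_F$ satisfy Assumption 1, let $r<2k$, and put $\delta=1-r/2k$. A deterministic polynomial-time algorithm finds a set $S$ of $k$ followers such that
$$a(S,T)\ge\frac{\delta^2}{2\cdot10^5\,\lceil\log\Delta\rceil}$$
for every set $T$ of $r$ followers.

*Proof.* Put
$$\lambda=\lceil\log\Delta\rceil,\qquad\eta=\delta/6,\qquad K=\lceil840k/\eta\rceil\le5041k/\delta.$$
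If $K>n$, Property 1(a) shows that any $S$ has share at least $\delta/10082$, which suffices. Assume that $K\le n$, and take $Z$ from Lemma 4. Unless stated otherwise, probabilities refer to $(Z,\emptyset)$.

*Step 1: the construction.* Let $U_0=\emptyset$. For $i=1,\dots,k$, apply Lemma 3 to $(Z,U_{i-1})$ to obtain $Q_i$, $s_i$ and $H_i$. Then put
$$U_i=\{\text{ports }x:\ H_1(x)+\dots+H_i(x)\ge\eta\}.$$
These sets increase. Closing ports increases neither $\kappa$ nor $\Gamma$, so $Q_i\le6/K$ and the hypothesis on $\Gamma$ in Lemma 3 holds. We show by induction that an open port remains at step $i$ and that
$$Q_i\ge\frac1{8K}. \tag{10}$$

For $j<i$, the function $H_j$ is superharmonic off $U_{i-1}\cup\{\partial\}$. The sum of these functions is at least $\eta$ on $U_{i-1}$. By Lemma 1(d),
$$\mathbb P(\tau_{U_{i-1}}<\infty)\le\frac1\eta\sum_{j<i}35Q_j\le\frac{210k}{\eta K}\le\frac14.$$
Now apply Lemma 1(c) in $(Z,U_{i-1})$. The sum of $g$ over $Z$ is at least $3/4$. Its sum over the followers with a closed port is at most $1/4$. Hence some $z\in Z$ with both ports open has $g(z)\ge1/(4K)$. Since $\Gamma(z,z)\le1$, formula (3) gives (10).

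Both $s_i$ and its twin belong to $U_i$. The ports $\hat S=\{s_1,\dots,s_k\}$ therefore belong to $k$ distinct followers. These followers form $S$.

*Step 2: assigning the rival's links.* Represent $T$ by a set $\hat T$ of ports disjoint from $\hat S$. The sets
$$T_i=\hat T\cap(U_i\setminus U_{i-1}),\qquad i=1,\dots,k,$$
are disjoint. Let $\mathcal I=\{i:|T_i|\le1\}$. Then $|\mathcal I|\ge k-r/2=\delta k$.

For $i\in\mathcal I$, take the set $B_i\supseteq T_i$ from Lemma 3(ii). Let $\mathcal E_i$ be the event that the walk reaches $s_i$ before $B_i\cup U_{i-1}$. By (10),
$$\mathbb P(\mathcal E_i)\ge\frac1{16K\lambda}.$$

*Step 3: the remaining interference.* Every port of $(\hat S\cup\hat T)\cap U_i$ other than $s_i$ lies in $B_i\cup U_{i-1}$. For ports of $\hat T$ this follows from $T_i\subseteq B_i$. For ports of $\hat S$, note that $s_j\in U_{i-1}$ when $j<i$, while $s_j\notin U_i$ when $j>i$.

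Thus, on $\mathcal E_i$, only a port of $(\hat S\cup\hat T)\setminus U_i$ can precede $s_i$. Put
$$w_i=\sum_{x\in(\hat S\cup\hat T)\setminus U_i}H_i(x).$$
By Lemma 3(ii) and the union bound, $s_i$ is the first visited port of $\hat S\cup\hat T$ with probability at least
$$\mathbb P(\mathcal E_i)\max\{0,1-w_i\}\ge\frac{1-w_i}{16K\lambda}.$$

For each port $x$, the definition of $U_i$ gives $\sum_{i:\,x\notin U_i}H_i(x)<\eta$. Therefore
$$\sum_{i=1}^kw_i\le(k+r)\eta\le3k\eta=\frac{\delta k}2.$$
The first-visit events for different $i$ are disjoint. By (4),
$$a(S,T)\ge\frac{\delta k-\delta k/2}{16K\lambda}\ge\frac{\delta^2}{161312\,\lambda}.$$

Finally, each $s_i$ and $H_i$ is obtained from polynomially many linear systems with small integer coefficients. The scores in Lemma 3 are compared exactly by raising them to the power $\lambda$ or 2. All numbers are rational with polynomial length, so the algorithm runs in polynomial time. ∎

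**Remark 2.** The set $Z$ and the closed ports are used only to compute and analyze $S$. The leader makes exactly $k$ links, and the guarantee holds for the original system.

### 3.4 Graphical results

We now show that neither the logarithm nor the condition $r<2k$ can be removed.

**Theorem 2.** There is an absolute constant $C$ such that, for all integers $1\le d\le k\le r\le n$,
$$\sigma(n,k,r)\le C\,\frac{\log^2(2k/d)}{\log(2n/k)}+\max\Big\{0,\ 1-\frac r{k+d}\Big\}.$$

*Proof.* Put
$$J=\lceil\log(k/d)\rceil,\qquad M=2^Jd,\qquad m=\Big\lfloor\frac{\log(n/k)}{10(J+1)}\Big\rfloor,\qquad N=(J+1)m.$$
Then $k\le M<2k$ and $J+1\le2\log(2k/d)$. If $m<2$, the claimed bound exceeds 1 for large $C$. Assume that $m\ge2$, so that in particular $k+d\le n$. By Property 1(b), it suffices to construct a graph with
$$\sigma_{k,k+d}(G_F)\le2007\,(J+1)/m. \tag{11}$$

The graph will carry the walk down $M$ streams that merge gradually into $d$ streams. The rival screens each link from above and collects the remaining mass further down.

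*Step 1: a flow.* We build a skeleton whose *nodes* have heights $0,\dots,N$. A *stream* is a chain of nodes of consecutive heights, and $M$ streams start at height $N$. Every edge carries a flow downward by one unit of height.

In stage 0, each stream has $m$ edges, carrying flows $1,2,\dots,m$ from the top. Its top $m$ nodes are *sources*, each injecting one unit.

Stage $j=1,\dots,J$ begins with $2^{1-j}M$ streams, each carrying $2^{j-1}m$. Group them into pairs consisting of a donor and a receiver. At step $i=1,\dots,m$ of the stage, each pair has the following edges:

- an edge along the receiver, with flow $2^{j-1}(m+i-1)$;
- an edge along the donor, with flow $2^{j-1}(m-i)$, provided that $i<m$;
- a *cross edge* from the donor's current node to the receiver's next node, with flow $2^{j-1}$.

Only the receivers continue to the next stage. Flow is conserved except at the sources and at height 0.

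Let $\Lambda_j$ be the set of nodes at height $(J-j)m$, where stage $j$ ends. Then $|\Lambda_j|=2^{-j}M$. The *stage of a node* is the least $j$ such that the node is not below $\Lambda_j$. A node of stage $j$ meets at most two cross edges, each with flow at most $2^j$.

*Step 2: the graph.* Let $\rho=2m\,2^J\operatorname{lcm}(1,\dots,2m)$. Replace each edge with flow $\varphi$ between heights $h$ and $h-1$ by an undirected path of length $\rho2^{h-1}/\varphi$. This length is a positive multiple of $2m$. Join the $d$ nodes of $\Lambda_J$ in a chain by paths of length $2m$. The resulting graph is connected, and at most four paths meet at each node.

Let $n_0$ be its number of vertices. There are at most $3MN$ paths, each with at most $\rho2^N$ vertices. Using $\operatorname{lcm}(1,\dots,2m)\le3^{2m}$ [15] and $6Nm^2\le2^{3N}$, we get
$$mn_0\le6Nm^2M\,2^{J+4m+N}\le k\,2^{10N}\le n.$$
Attach $\lfloor(n-n_0)/(Mm)\rfloor$ *regular* leaves to each of the $Mm$ sources. Attach fewer than $Mm\le n_0$ further leaves to one source, so that the total number of vertices is $n$. This is $G_F$.

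Let $\mathbb W$ be the sum, over all sources, of the laws of the walk on $G_F$ absorbed at $\Lambda_J$. Its total mass is $Mm$. Let $\phi$ equal $\rho(2^h-1)$ at the nodes of height $h$. Extend it linearly along the paths, and give each leaf the value of its source. The current of $\phi$ along each path is the prescribed flow. Hence $\phi$ is the Green matrix applied to the indicator of the sources.

Let $y$ be the midpoint of a cross path with flow $\varphi$ between heights $h$ and $h-1$. Its resistance to $\Lambda_J$ is at least a quarter of the length of that path, and $\phi(y)\le\rho2^h$. Lemma 1(a) gives
$$\mathbb W(\tau_y<\infty)\le8\varphi. \tag{12}$$

*Step 3: screening one node.* The *cell* $C_x$ of a node $x$ consists of $x$, its leaves, and the nearer halves of the paths at $x$, with midpoints included. The cells cover $V$. Let $p(x)$ be the node above $x$ in its stream. If there is none, set $\tau_{p(x)}=\infty$. We claim that a node $x$ of stage $j$ satisfies
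$$\mathbb W(\tau_{C_x}<\tau_{p(x)})\le1000\cdot2^j. \tag{13}$$

Let $x=x_0,x_1,\dots$ be the nodes of the stream from $x$ downward, and let $h$ be the height of $x$. Consider a walk that meets $\bigcup_iC_{x_i}$ before $p(x)$. It does so either by starting at some $x_i$ or by entering at the midpoint of a cross path at some $x_i$. The stage of $x_i$ is at most $j+1+i/2$. By (12), the mass entering at $x_i$ in these ways is at most $17\cdot2^{j+1+i/2}$.

At such an entry point $\phi\le\rho2^{h-i+1}$. If $h\ge1$, then $\phi\ge\rho2^{h-2}$ on $C_x$. By Lemma 1(d), the walk goes on to reach $C_x$ with probability at most $2^{3-i}$. If $h=0$, only $i=0$ occurs and this bound is trivial. The left side of (13) is therefore at most
$$272\cdot2^j\sum_{i\ge0}2^{-i/2}<1000\cdot2^j.$$

*Step 4: the reply.* Given $S$ with $|S|=k$, choose for each of its vertices a node whose cell contains it. Call the resulting set of nodes $A$, so that $|A|\le k$.

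Let $j^*$ be the least $j<J$ for which at least $|\Lambda_j|$ nodes of $A$ lie strictly below $\Lambda_j$. If there is none, let $j^*=J$. Let $A^+$ consist of the nodes of $A$ of stage at most $j^*$, and put
$$T=\Lambda_{j^*}\cup\{p(x):x\in A^+,\ p(x)\text{ exists}\}.$$
Then $|T|\le k$ if $j^*<J$, and $|T|\le k+d$ otherwise.

For each $j\le j^*$, the set $A$ has at most $2^{1-j}M$ nodes of stage $j$. This follows from $k\le M$ when $j=0$, and from the minimality of $j^*$ when $j\ge1$.

A walk from a source meets $T$ before it meets the cell of any node in $A\setminus A^+$. If it meets $C_x$ with $x\in A^+$ no later than $\tau_T$, then it does so before visiting $p(x)$. By (13), the walks that meet $\bigcup_{x\in A}C_x$ no later than $\tau_T$ have $\mathbb W$-mass at most
$$\sum_{j\le j^*}2^{1-j}M\cdot1000\cdot2^j\le2000(J+1)M.$$

Every other walk reaches a node $t\in T\setminus A$ before it meets $S$. Each path from $t$ to $S$ passes through one of at most four midpoints, all at distance at least $m$ from $t$. By Property 1(c), $\alpha_t\le4/m$.

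The function $\alpha$ is harmonic on $G_F$ off $S\cup T$. Its average over the sources is therefore at most $(2000(J+1)+4)/m$. A regular leaf outside $S$ has the same value as its source. The other vertices number at most $2n_0+k\le3n/m$. Hence $a(S,T)\le(2000(J+1)+7)/m$. Enlarging $T$ to size $k+d$ proves (11). ∎

**Theorem 3.** If $G_F$ is the cycle on $n$ vertices and $2k\le r\le n$, then $\sigma_{k,r}(G_F)\le6\sqrt{k/n}$.

*Proof.* Let $w=\lceil\sqrt{n/k}\,\rceil$. Given $S$, choose $T$ to contain all vertices at distance exactly $w$ from $S$. There are at most $2k$ of them, and each has $\alpha_t\le2/w$ by Property 1(c). A walk that starts farther from $S$ meets one of these vertices before $S$, so the same bound holds at its starting point. At most $2wk$ vertices are at distance less than $w$ from $S$. Hence
$$a(S,T)\le2wk/n+2/w\le6\sqrt{k/n}.\qquad∎$$

**Corollary 1.** Let $1\le k,r\le n$, and put $\xi=\log(2n/k)$.

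(a) If $(1+\gamma)k\le r\le(2-\gamma)k$ with $\gamma>0$, then $\sigma(n,k,r)=\Theta(1/\xi)$, with constants depending only on $\gamma$.

(b) There are absolute constants $c,C'>0$ such that
$$\frac c\xi\le\sigma(n,k,k)\le\frac1k+C'\,\frac{\log^2(2\xi)}{\xi}.$$
In particular, $\sigma(n,k,k)=(\log n)^{-1+o(1)}$ if $\log n\le k\le n^{1-\gamma}$ for a fixed $\gamma>0$.

(c) If $r\ge2k$, then $k/2n\le\sigma(n,k,r)\le6\sqrt{k/n}$.

*Proof.* The lower bounds follow from Theorem 1 with $\Delta\le6n/k$, and from Property 1(a). For the upper bounds, use Theorem 2 with $d=r-k$ in (a) and with $d=\lceil k/\xi\rceil$ in (b). Use Theorem 3 in (c), the case $n=2$ being trivial. ∎

**Remark 3.** Consider the game of [2], where $r=k$. By Corollary 1(b), there are graphs whose lower value is arbitrarily close to 0 and whose upper value is arbitrarily close to 1. These graphs have no optimal topology. On every graph, however, Theorem 1 computes a strategy whose guaranteed share is within a factor $O(\log(2n/k))$ of $1/2$, and hence within that factor of the security level.

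## 4 Examples

**Example 1.** Take $k=2$, $d=1$ and $m=2$ in the construction of Theorem 2. Then $J=1$, $M=2$, $N=4$ and $\rho=96$. The table lists the flow and the length of each path.

| Heights | Receiver | Donor | Cross path |
|---|---|---|---|
| $4\to3$ | 1; 768 | 1; 768 | none |
| $3\to2$ | 2; 192 | 2; 192 | none |
| $2\to1$ | 2; 96 | 1; 192 | 1; 192 |
| $1\to0$ | 3; 32 | none | 1; 96 |

From the top, $\phi$ takes the values $1440,672,288,96,0$. Each drop is the product of flow and length.

Letting $m$ grow in this family and applying Theorem 1 gives $\sigma(n,2,3)=\Theta(1/\log n)$. Theorem 3 gives $\sigma(n,2,4)=O(n^{-1/2})$. Thus one additional rival link changes the worst-case loss from logarithmic to polynomial.

**Example 2.** If $G_F$ has a center node, then $R\le2$ and $\Delta\le6$. If its algebraic connectivity is $\lambda_2$, then $R\le2/\lambda_2$. Suppose that $r\le(2-\gamma)k$. On graphs with a center node, and on graphs with $\lambda_2$ bounded away from zero, Theorem 1 then gives a positive share independent of both $n$ and $k$.

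## 5 Conclusion

We studied the share that a leader can secure in the two-leader consensus game on connected, undirected, unweighted graphs. Against a rival with at most $(2-\gamma)k$ links, a share of order $1/\log(2n/k)$ is always available and can be secured in polynomial time. This order is exact for budget ratios in compact subintervals of $(1,2)$. From ratio two onward, the worst-case share is polynomially small in $n/k$.

For equal budgets with $\log n\le k\le n^{1-\gamma}$, we determined the worst-case share up to a factor $(\log\log n)^2$. Closing this gap, finding the exact dependence on $2-r/k$, and obtaining constants suited to small networks remain open.

## References

[1] H. Liu, G. Xie, L. Wang, Necessary and sufficient conditions for containment control of networked multi-agent systems, *Automatica* 48 (2012).

[2] J. Ma, Y. Zheng, B. Wu, L. Wang, Optimal topology of multi-agent systems with two leaders: a zero-sum game perspective, arXiv:1410.7026.

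[3] J. Ma, Y. Zheng, L. Wang, Nash equilibrium topology of multi-agent systems with competitive groups, *IEEE Transactions on Industrial Electronics* 64 (2017).

[4] Y. Ao, Y. Jia, Agents attraction competition in an extended Friedkin–Johnsen social network, *IEEE Transactions on Control of Network Systems* (2023).

[5] V. S. Mai, E. H. Abed, Optimizing leader influence in networks through selection of direct followers, arXiv:1806.07070.

[6] Y. Yi, T. Castiglia, S. Patterson, Shifting opinions in a social network through leader selection, arXiv:1910.13009.

[7] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, B. Osting, Targeting influence in a harmonic opinion model, arXiv:2407.00213.

[8] J. Ghaderi, R. Srikant, Opinion dynamics in social networks: a local interaction game with stubborn agents, arXiv:1208.5076.

[9] D. Gerbner, V. Mészáros, D. Pálvölgyi, A. Pokrovskiy, G. Rote, Advantage in the discrete Voronoi game, *Journal of Graph Algorithms and Applications* 18 (2014) 439–457.

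[10] Z. Jiang, K. Munagala, K. Wang, Approximately stable committee selection, arXiv:1910.14008.

[11] R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[12] T. Başar, G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[13] D. Coppersmith, P. Tetali, P. Winkler, Collisions among random walks on a graph, *SIAM Journal on Discrete Mathematics* 6 (1993).

[14] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] D. Hanson, On the product of the primes, *Canadian Mathematical Bulletin* 15 (1972).
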